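# A Sequential Convex Program Approach to Approximate Global Solutions of Inverse Linear Semidefinite Programs with Few Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse problem of adjusting, by least squares, the cost vector and the right-hand side of a linear semidefinite program with $m$ variables and matrices of order $n$. Wu, Zhang, Zhang and Lu proved that, if the constraint operator is onto, the accumulation points of a sequential convex program approach are stationary for a penalized problem. We assume only that the range of the operator contains a positive definite matrix, and strengthen the conclusion in two ways. First, the whole sequence of adjusted data converges. Second, a randomized starting procedure finds a feasible point within $\varepsilon s^2$ of the global optimal value, where $s$ is an explicit scale of the data. For large penalty parameters the iteration keeps this guarantee up to a factor two. For fixed $m$ and $\varepsilon$, the procedure takes $O(n^3)$ expected operations in real arithmetic and solves a number of convex programs bounded independently of $n$. For fixed $m$, the dependence on $1/\varepsilon$ is quasi-polynomial, and it is polynomial if the observed point satisfies the estimated constraint. Under the Exponential Time Hypothesis, no deterministic algorithm reaches this accuracy in time $F(m)(n/\varepsilon)^{o(m/\log m)}$ with $F$ computable.

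*Keywords:* Inverse semidefinite programming; semidefinite complementarity constraints; sequential convex program; global optimization; quadratic maps.

## 1. Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$, let $A_1,\dots,A_m\in S^n$, and put $\mathcal Ax=\sum_i x_iA_i$. The forward problem is

$$\mathrm{LSDP}(c,\mathcal A,B)\qquad \min_{x\in\mathbb R^m}\ c^Tx\quad\text{s.t.}\quad \mathcal Ax\preceq B .$$

From an observed point $x^0$ and estimates $c^0,B^0$, the inverse problem seeks the nearest data for which $x^0$ is optimal:

$$\min_{c,B}\ \tfrac12\|c-c^0\|^2+\tfrac12\|B-B^0\|_F^2\quad\text{s.t.}\quad x^0\text{ solves }\mathrm{LSDP}(c,\mathcal A,B).\tag{1}$$

Our standing assumption is

$$\mathcal A\bar x\succeq I\quad\text{for some }\bar x\in\mathbb R^m.\tag{S}$$

It says exactly that the forward problem satisfies the Slater condition for every $B$. Optimality of $x^0$ can then be expressed through a multiplier $\Omega$. With $c=-\mathcal A^*\Omega$, $B=Z+\mathcal Ax^0$ and $C=B^0-\mathcal Ax^0$, problem (1) becomes

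$$(\mathrm P)\qquad \min\ f(\Omega,Z)=\tfrac12\|\mathcal A^*\Omega+c^0\|^2+\tfrac12\|Z-C\|_F^2\quad\text{s.t.}\quad \Omega\succeq0,\ Z\succeq0,\ \langle\Omega,Z\rangle=0 .$$

We denote its optimal value by $f^*$.

Inverse conic problems in which only the objective changes were treated by Iyengar and Kang (2005). Problem (P) was introduced by Wu *et al.* (2016), who penalized the complementarity constraint and solved the penalized problem by a sequence of convex programs. Their main convergence result (Theorem 4.2 there) states that all accumulation points are stationary for the penalized problem, provided that $\mathcal A$ is onto. Surjectivity implies (S). It also forces $m\ge n(n+1)/2$, so it excludes large matrix inequalities in few variables.

Stationarity concepts for semidefinite complementarity constraints were developed by Ding *et al.* (2014). Recent augmented Lagrangian methods have feasible accumulation points that are, under regularity assumptions, W- or C-stationary (Santos *et al.*, 2026) or M-stationary (Hou *et al.*, 2026). The global guarantees known to us concern Euclidean projection onto the complementarity set, which is the case where $\mathcal A$ is an isometry onto $S^n$. Hou *et al.* (2026) proved that this projection is NP-hard and approximated its squared distance within a factor 2. Ding (2026) improved the factor to 1.189.

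Problems described by a fixed number of quadratic forms can be solved in polynomial time, exactly or to high accuracy (Barvinok, 1993; Grigoriev and Pasechnik, 2005; Bienstock, 2016). The degree of the polynomial, however, grows with the number of forms.

We measure errors on the scale

$$s=\max\{a\|\bar x\|\,\|c^0\|,\ \|C\|_2\},\qquad a=\Big(\sum_i\|A_i\|_2^2\Big)^{1/2}.\tag{2}$$

Under (S) we prove the following.

* The adjusted data $(c^k,B^k)$ generated by the sequential convex program approach converge, and all accumulation points of the iterates are stationary for the penalized problem. No proximal term is needed. This contains the convergence statement of Wu *et al.* (2016, Theorem 4.2).
* For $0<\varepsilon\le\frac12$, a feasible starting point with value at most $f^*+\varepsilon s^2$ can be computed with $Mn^3$ expected real operations and $M$ convex programs in at most $m$ unknowns each. Here $M=\exp(O(m^2\log^5(m/\varepsilon)))$ in general, and $M=(m/\varepsilon)^{O(m^2)}$ if $\mathcal Ax^0\preceq B^0$.
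* From this point, and for a large penalty parameter, the accumulation points are within $2\varepsilon s^2$ of the global minimum of the penalized problem. If $\varepsilon$ is below an instance-dependent threshold, their limits as the parameter tends to infinity are exact global solutions of (P).
* When $\mathcal Ax^0\preceq B^0$, the bound $M=(mn/\varepsilon)^{O(m)}$ also holds. Under the Exponential Time Hypothesis, no deterministic algorithm achieves an exponent $o(m/\log m)$.

To our knowledge, these are the first guarantees of global optimality to arbitrary accuracy for (P) at a cost polynomial in $n$ for fixed $m$. The main tool is a reduction of dimension. The range of a quadratic map on the unit sphere, although nonconvex, is approximated by its range on a computable subspace whose dimension is bounded independently of the ambient dimension.

Section 2 collects preliminary facts, and Sec. 3 treats the penalty model. The starting point is constructed in Sec. 4. Section 5 contains the main theorem, Sec. 6 the lower bound, and Sec. 7 concluding remarks.

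We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. For $W\in S^n$, the matrices $W_+$ and $W_-$ are the projections of $W$ and $-W$ onto the positive semidefinite cone. A pair $(\Omega,Z)$ is denoted by $X$. The feasible set of (P) is $\mathcal F$, and $\mathcal F_0=\{X:\Omega\succeq0,\ Z\succeq0\}$. Operations are counted in exact real arithmetic. A uniform random number has unit cost, and an eigenvalue decomposition of order $N$ is charged $O(N^3)$ operations. The constants in operation counts are absolute.

## 2. Preliminaries

Assumption (S) is in force throughout. We also assume $s>0$, since otherwise $X=0$ solves (P). The partial gradients of $f$ are

$$G=\mathcal A(\mathcal A^*\Omega+c^0),\qquad H=Z-C .$$

By (2), $\|\mathcal Ax\|_2\le a\|x\|$ and $\|\mathcal A^*W\|\le a\|W\|_*$. In particular $a\|\bar x\|\ge1$, so $\|c^0\|\le s$.

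For $\Omega\succeq0$, assumption (S) gives $\operatorname{tr}\Omega\le\|\bar x\|\,\|\mathcal A^*\Omega\|$. Hence $f$ has compact level sets on $\mathcal F_0$. Moreover, the identity $\|c^0\|^2=\|\mathcal A^*\Omega+c^0\|^2+\|\mathcal A^*\Omega\|^2-2\langle G,\Omega\rangle$ shows that

$$\Omega\succeq0,\ \langle G,\Omega\rangle\le0\quad\Longrightarrow\quad \|\mathcal A^*\Omega+c^0\|\le s,\quad a\operatorname{tr}\Omega\le s.\tag{3}$$

The first lemma uses the rank reduction of Barvinok (1995) and Pataki (1998).

**Lemma 2.1.** *Problem* (P) *has a global solution that satisfies both bounds in* (3) *and for which $r=\operatorname{rank}\Omega$ obeys $r(r+1)/2\le m$.*

**Proof.** Take a global solution with $r$ minimal. Since $(t\Omega,Z)$ is feasible for $0\le t\le1$, we have $\langle G,\Omega\rangle\le0$, so (3) applies.

If $r(r+1)/2>m$, there is a nonzero $\Delta\in S^n$ with range contained in that of $\Omega$ and with $\mathcal A^*\Delta=0$. For a suitable real $t$, the matrix $\Omega+t\Delta$ is positive semidefinite of smaller rank. The pair $(\Omega+t\Delta,Z)$ is feasible and has the same value, a contradiction. □

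**Definition 2.1.** A point $X\in\mathcal F$ is *W-stationary* for (P) if $\Omega G=HZ$.

Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues of $\Omega-Z$. Written blockwise in an eigenbasis, $\Omega G=HZ$ is the condition in Wu *et al.* (2016, Definition 2.1(a)). The basis-free form appears in Hou *et al.* (2026).

**Lemma 2.2.** *The function $f$ takes finitely many values at W-stationary points. Consequently,*

$$\Gamma:=\inf\{f(X)-f^*: X\text{ is W-stationary},\ f(X)>f^*\}\in(0,+\infty].$$

**Proof.** Fix $|\alpha|$ and $|\gamma|$, and consider the polynomial

$$(P,S_1,S_2)\mapsto f\big(P\operatorname{diag}(S_1,0,0)P^T,\ P\operatorname{diag}(0,0,S_2)P^T\big)$$

on the product of the orthogonal group, $S^{|\alpha|}$ and $S^{|\gamma|}$. At a W-stationary point, $G_{\alpha\alpha}=0$ and $H_{\gamma\gamma}=0$ in the basis $P$. Thus the derivatives in $S_1$ and $S_2$ vanish. For skew-symmetric $\Xi$, the derivative along $e^{t\Xi}P$ is

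$$\operatorname{tr}\big(\Xi(\Omega G-G\Omega+ZH-HZ)\big)=0 .$$

So $f(X)$ is a critical value of this polynomial. By the semialgebraic Sard theorem (Bochnak *et al.*, 1998), a polynomial on a smooth algebraic manifold has finitely many critical values. □

The last lemma is the nonsmooth Łojasiewicz inequality of Bolte *et al.* (2007, Theorem 3.1), made uniform on a compact set by a finite covering. Here $\partial$ is the limiting subdifferential.

**Lemma 2.3.** *Let $\psi$ be a semialgebraic function that has a closed domain and is continuous on it. Let $\mathcal K\subset\operatorname{dom}\psi$ be compact and let $\bar\psi\in\mathbb R$. There are $\vartheta\in[\frac12,1)$ and $\kappa,e>0$ such that*

$$|\psi(z)-\bar\psi|^\vartheta\le\kappa\|v\|$$

*whenever $z\in\mathcal K$, $|\psi(z)-\bar\psi|\le e$ and $v\in\partial\psi(z)$.*

## 3. The Nonsmooth Penalty Model for Large Parameters

For $\rho>0$, the penalized problem of Wu *et al.* (2016) is

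$$(\mathrm P_\rho)\qquad\min_{X\in\mathcal F_0}\ f_\rho(X)=f(X)+\rho\operatorname{tr}\big(\Omega-(\Omega-Z)_+\big).$$

Put $W=\Omega-Z$, $\mathcal T=\{T\in S^n:0\preceq T\preceq I\}$ and

$$E(X,T)=f(X)+\rho\langle I-T,\Omega\rangle+\rho\langle T,Z\rangle .$$

For $T\in\mathcal T$ we have

$$E(X,T)-f_\rho(X)=\rho\langle I-T,W_+\rangle+\rho\langle T,W_-\rangle\ge0.$$

Therefore $f_\rho(X)=\min_{T\in\mathcal T}E(X,T)$, and the minimizers form the set

$$\mathcal T(X)=\{T\in\mathcal T:(I-T)W_+=0,\ TW_-=0\}.$$

This set is the subdifferential of $\operatorname{tr}(\cdot)_+$ at $W$. Note that $f_\rho\ge f$ on $\mathcal F_0$ and $f_\rho=f$ on $\mathcal F$. The stationarity notion of Wu *et al.* (2016) takes the following form.

**Definition 3.1.** A point $X\in\mathcal F_0$ is *stationary* for $(\mathrm P_\rho)$ if it minimizes the convex function $E(\cdot,T)$ over $\mathcal F_0$ for some $T\in\mathcal T(X)$.

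Every global solution of $(\mathrm P_\rho)$ is stationary. To each $X$ we associate the feasible point $X^\circ=(W_+,W_-)\in\mathcal F$.

**Theorem 3.1.** *Under* (S) *the following hold.*

(a) *Every stationary point of $(\mathrm P_\rho)$ satisfies $a\operatorname{tr}\Omega\le s$, $\|Z\|_2\le s$, and $X-X^\circ=(R,R)$ with $\|R\|_2\le3s^2/\rho$.*

(b) *Let $0<\varepsilon\le1$ and $\rho\ge\rho_\varepsilon:=5n(a+2)s/\varepsilon$. Then $f(X^\circ)\le f(X)+\varepsilon s^2$ at every stationary point, and $f^*\le\min_{\mathcal F_0}f_\rho+\varepsilon s^2$.*

(c) *If $X_j$ is stationary for $(\mathrm P_{\rho_j})$ and $\rho_j\to\infty$, then $\{X_j\}$ is bounded, and its accumulation points are feasible and W-stationary for* (P).

**Proof.** (a) The optimality conditions in Definition 3.1 give

$$(G+\rho(I-T))\Omega=0,\qquad (H+\rho T)Z=0,\qquad Z=(C-\rho T)_+ .\tag{4}$$

The trace of the first equation shows that $\langle G,\Omega\rangle\le0$. By (3), $a\operatorname{tr}\Omega\le s$ and $\|G\|_2\le as$. The last equation gives $\|Z\|_2\le s$, and so $\|H\|_2\le2s$.

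Let $R=\Omega-W_+=Z-W_-$. Since $TW=W_+$, we have $R=(I-T)\Omega+TZ$. Then (4) yields

$$\rho R=-(G\Omega+HZ).\tag{5}$$

Hence $\rho\|R\|_2\le s^2+2s^2$.

(b) By (a), $(a+2)\|R\|_*\le0.6\,\varepsilon s$. Therefore

$$f(X^\circ)-f(X)=-\langle G+H,R\rangle+\tfrac12\|\mathcal A^*R\|^2+\tfrac12\|R\|_F^2\le(0.6\,\varepsilon+0.18\,\varepsilon^2)s^2\le\varepsilon s^2 .$$

For the second assertion, apply this to a global solution of $(\mathrm P_\rho)$.

(c) Boundedness and feasibility follow from (a). By (4) and the definition of $\mathcal T(X)$,

$$\Omega G\Omega=-\rho R(I-T)R,\qquad ZHZ=-\rho RTR .$$

Both right-hand sides tend to zero. By (5), $G\Omega+HZ$ is symmetric, which means that $\Omega G-HZ$ is symmetric.

Pass to an accumulation point and work in an eigenbasis of $\Omega-Z$. Then $G_{\alpha\alpha}=0$ and $H_{\gamma\gamma}=0$, so the $\alpha\alpha$ and $\gamma\gamma$ blocks of $\Omega G-HZ$ vanish. The entries $(i,j)$ with $i\notin\alpha$ and $j\notin\gamma$ vanish trivially. All remaining entries vanish by symmetry. □

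**Remark 3.1.** Part (c) removes two hypotheses from the W-stationarity statement in Wu *et al.* (2016, Theorem 3.5): feasibility of the limit $\bar X$, and $\rho_j\|X_j-\bar X\|\to0$.

It cannot be strengthened to C-stationarity. Take $m=n=1$, $A_1=1$ and $c^0=C=-1$. For every $\rho\ge2$ the origin is stationary with $T=\frac12$, but $GH=-1<0$ there. As $T$ is interior to $\mathcal T(0)$, the example also shows that the C-stationarity assertions in Theorems 3.3 and 3.5 of that paper need a further hypothesis.

## 4. A Finite Family of Convex Programs for the Starting Point

Let $V\in\mathbb R^{n\times r}$ have orthonormal columns. Complete it to an orthogonal matrix $[V\ V_\perp]$ and put $C_V=V_\perp^TCV_\perp$. The convex program

$$\mathrm{CP}(V)\qquad\min\ f(VSV^T,Z)\quad\text{s.t.}\quad S\in S^r,\ S\succeq0,\ Z\succeq0,\ ZV=0$$

is a restriction of (P). It separates into a semidefinite least squares problem in $S$ and a problem in $Z$. The latter has the solution $V_\perp(C_V)_+V_\perp^T$ and the value

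$$\phi(V)=\tfrac12\|C\|_F^2-\tfrac12\|(C_V)_+\|_F^2 .$$

By Lemma 2.1, some $\mathrm{CP}(V)$ with $r(r+1)/2\le m$ has value $f^*$. A net of all such $V$ would have size exponential in $n$. We shall instead cover the range of a quadratic map that nearly determines the objective value.

### 4.1. Covering the range of a quadratic map

Let $Q_1,\dots,Q_K\in S^N$, and put $q(x)=(x^TQ_jx)_{j=1}^K$ and $Q(t)=\sum_jt_jQ_j$. We assume that $\|q(x)\|\le\|x\|^2$ for all $x$. Equivalently, $\|Q(t)\|_2\le\|t\|$ for all $t$. Then

$$\|q(x)-q(y)\|\le\|x-y\|\,\|x+y\|.\tag{6}$$

If a unit vector $x$ lies within $\eta<1$ of a subspace and $y$ is its normalized projection, the right-hand side equals $2\sqrt{1-(x^Ty)^2}\le2\eta$.

The following lemma is a second-order argument of a familiar type; compare Agrachev (1990) and Martínez (1994).

**Lemma 4.1.** *Let $v$ be a unit vector and let $0\preceq D\preceq\frac12\eta^2I$. Let $x$ be a global minimizer of*

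$$h(y)=\tfrac12\|q(y)-q(v)\|^2+y^TDy$$

*on the unit sphere, and put $t=q(x)-q(v)$. Then $\|t\|\le\eta$, and $x$ is an eigenvector of $Q(t)+D$. At most $K$ eigenvalues of this matrix, counted with multiplicity, are smaller than the eigenvalue $\mu$ of $x$.*

**Proof.** The bound on $t$ follows from $h(x)\le h(v)\le\frac12\eta^2$. Put $A=Q(t)+D$. For every unit vector $y$,

$$h(y)-h(x)=y^TAy-x^TAx+\tfrac12\|q(y)-q(x)\|^2 .$$

The last term is of second order in $y-x$. Hence $Ax=\mu x$ with $\mu=x^TAx$.

Suppose that $K+1$ eigenvalues are smaller than $\mu$. The span of their eigenvectors contains a unit vector $w$ with $w^TQ_jx=0$ for all $j$, and $w\perp x$. For $y=x\cos\theta+w\sin\theta$ we get $q(y)-q(x)=(q(w)-q(x))\sin^2\theta$. Thus

$$h(y)-h(x)\le(w^TAw-\mu)\sin^2\theta+2\sin^4\theta,$$

which is negative for small $\theta\ne0$. This is a contradiction. □

For $0<\delta\le1$, let $\mathcal G_d(\delta)=(\delta/\sqrt d)\,\mathbb Z^d\cap[-1,1]^d$. This grid has at most $(3\sqrt d/\delta)^d$ points, and every point of the cube lies within $\delta$ of it.

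Subspaces spanned by sampled eigenvectors are commonly used to approximate extreme eigenvalues (Sirković and Kressner, 2016). The next lemma shows that $K+1$ eigenvectors per sample capture the whole nonconvex range of $q$.

**Lemma 4.2.** *Let $N>K$, $0<\eta\le\frac12$ and $\delta_1=\eta^4/(4K+4)$. For each $t'\in\mathcal G_K(\delta_1)$, choose orthonormal eigenvectors for the $K+1$ smallest eigenvalues of $Q(t')$. Let $\mathcal E$ be the span of all these vectors. Then for each unit vector $v\in\mathbb R^N$ there is a unit vector $y\in\mathcal E$ with $\|q(y)-q(v)\|\le3\eta$.*

**Proof.** Let $P$ be the orthogonal projector onto $\mathcal E^\perp$. Apply Lemma 4.1 with $D=\frac12\eta^2P$ to obtain $x$ and $t$.

Write $\Sigma(A)$ for the sum of the $K+1$ smallest eigenvalues of $A$. By Ky Fan's principle, $\Sigma(A)$ is the minimum of $\operatorname{tr}(U^TAU)$ over matrices $U$ with $K+1$ orthonormal columns. By Lemma 4.1, for $A=Q(t)+D$ there is a minimizing $U$ that has $x$ as a column. Therefore

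$$\Sigma(Q(t)+D)\ge\Sigma(Q(t))+\tfrac12\eta^2\|Px\|^2 .$$

Take a grid point $t'$ within $\delta_1$ of $t$, and let $U'$ consist of the eigenvectors chosen for $t'$. Since $DU'=0$,

$$\Sigma(Q(t)+D)\le\operatorname{tr}(U'^TQ(t)U')\le\Sigma(Q(t'))+(K+1)\delta_1\le\Sigma(Q(t))+2(K+1)\delta_1 .$$

The two inequalities give $\|Px\|\le\eta$. Let $y$ be the normalized projection of $x$ onto $\mathcal E$. By (6), $\|q(y)-q(v)\|\le2\eta+\|t\|\le3\eta$. □

To search $\mathcal E$ efficiently, we split clusters of eigenvalues by a random perturbation, as in the smoothed analysis of Bhojanapalli *et al.* (2018). The estimate we need is a weak form of the higher-order Minami estimates (Graf and Vaghi, 2007; Bellissard *et al.*, 2007). We include a short proof.

**Lemma 4.3.** *Let $A_0\in S^d$, let $\xi_1,\dots,\xi_d$ be independent and uniform on $[0,\frac12\eta^2]$, and let $\sigma>0$. The probability that $A=A_0+\operatorname{diag}(\xi)$ has at least $\ell$ eigenvalues in $[-\sigma,\sigma]$ is at most $(8\sigma\ell d^2/\eta^2)^\ell$.*

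**Proof.** On this event, let $U\in\mathbb R^{d\times\ell}$ consist of orthonormal eigenvectors for such eigenvalues. Choose a set $J$ of $\ell$ rows maximizing $|\det U_J|$. By Cramer's rule, the entries of $UU_J^{-1}$ have modulus at most one. Hence $\|U_J^{-1}\|_2\le\sqrt{\ell d}$.

Let $Y$ be the principal submatrix of $(A-\mathrm i\sigma I)^{-1}$ indexed by $J$. We have

$$\operatorname{Im}(A-\mathrm i\sigma I)^{-1}=\sigma(A^2+\sigma^2I)^{-1}\succeq\frac{UU^T}{2\sigma}.$$

So $\operatorname{Im}Y\succeq(2\sigma\ell d)^{-1}I$, and thus $\|Y^{-1}\|_2\le2\sigma\ell d$.

Now fix $J$ and condition on the $\xi_j$ with $j\notin J$. By the Schur complement formula, $Y^{-1}$ equals $\operatorname{diag}(\xi_J)$ plus a constant matrix. The bound on $Y^{-1}$ therefore confines each $\xi_j$, $j\in J$, to a fixed interval of length $4\sigma\ell d$. This has probability at most $(8\sigma\ell d/\eta^2)^\ell$. Summing over the at most $d^\ell$ sets $J$ proves the claim. □

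**Algorithm 1 (Covering the range of $q$).**

*Step 0.* Take $q$ as above and $\eta\in(0,\frac12]$.

*Step 1.* Compute $\mathcal E$ as in Lemma 4.2, or put $\mathcal E=\mathbb R^N$ if $N\le K$. Restrict the forms to $\mathcal E$, identified with $\mathbb R^{N'}$ through an orthonormal basis.

*Step 2.* Put
$$\ell=2K+2,\quad \Lambda=\frac{16\ell N'^2}{\eta^3},\quad \delta_2=\frac1{6\sqrt{K+1}\,\Lambda^2},\quad \sigma=\frac{2\delta_2}\eta.$$
Draw a diagonal matrix $D$ of order $N'$ with independent entries uniform on $[0,\frac12\eta^2]$.

*Step 3.* For each $(t,\mu)\in\mathcal G_{K+1}(\delta_2)$, compute the spectral subspace $\mathcal E_{t,\mu}$ of $Q(t)+D-\mu I$ for the interval $[-\sigma,\sigma]$. If one of them has dimension at least $\ell$, return to Step 2.

*Step 4.* Output an $\eta$-net of the unit sphere of each nonzero $\mathcal E_{t,\mu}$, expressed in $\mathbb R^N$.

**Theorem 4.1.** *Suppose that $\|q(x)\|\le\|x\|^2$ for all $x$. For every unit vector $v\in\mathbb R^N$, the output of Algorithm 1 contains a unit vector $y$ with $\|q(y)-q(v)\|\le8\eta$. The algorithm outputs at most $M$ vectors and takes at most $MN^3$ expected operations, where*

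$$M=\min\{(K/\eta)^{O(K^2)},\ (KN/\eta)^{O(K)}\}.$$

**Proof.** By Lemma 4.2, at the price of an error $3\eta$ we may assume that $v\in\mathcal E$. Apply Lemma 4.1 in $\mathcal E$ with the accepted matrix $D$. This gives $x,t,\mu$ with $\|t\|\le\eta$ and $|\mu|\le\eta+\frac12\eta^2\le1$.

For a grid point $(t',\mu')$ within $\delta_2$ of $(t,\mu)$,

$$\|(Q(t')+D-\mu'I)x\|\le2\delta_2=\eta\sigma .$$

Thus $x$ lies within $\eta$ of $\mathcal E_{t',\mu'}$. By (6), passing to the normalized projection and then to a net point changes $q$ by at most $2\eta$ each time. The total error is at most $3\eta+\eta+2\eta+2\eta=8\eta$.

By Lemma 4.3 and a union bound, Step 3 rejects $D$ with probability at most

$$(3\sqrt{K+1}/\delta_2)^{K+1}(\Lambda\delta_2)^{2K+2}=2^{-(K+1)} .$$

So the expected number of trials is less than two.

Step 1 takes $(K/\eta)^{O(K)}N^3$ operations and gives $N'\le\min\{N,(K/\eta)^{O(K)}\}$. The grid in Step 3 has $(KN'/\eta)^{O(K)}$ points. In a subspace of dimension $d<\ell$, the normalized nonzero points of $\mathcal G_d(\eta/2)$ form an $\eta$-net of size $(K/\eta)^{O(K)}$. The stated bounds follow. □

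### 4.2. Reduction of the inverse problem to few quadratic forms

When $C$ is indefinite, $\phi(V)$ involves all the positive eigenvalues of $C_V$. Nevertheless, a number of quadratic forms independent of $n$ determines it approximately. The geometrically spaced poles below follow the idea of Newman (1964).

**Lemma 4.4.** *Let $\|C\|_2\le1$, $r\ge1$ and $0<\varepsilon\le\frac12$. There are explicit functions $g_1,\dots,g_d:[-1,1]\to[-1,1]$, with $d=O(\log^2(r/\varepsilon))$, and a number $\tau\ge(\varepsilon/r)^{O(1)}$ with the following property. If $U,V\in\mathbb R^{n\times r}$ have orthonormal columns and*

$$\|V^Tg_j(C)V-U^Tg_j(C)U\|_2\le\tau\qquad(j=1,\dots,d),$$

*then $|\phi(V)-\phi(U)|\le\varepsilon$. If $C\succeq0$, one can take $d=2$.*

**Proof.** For a scalar function $h$, put $\Delta_V(h)=\operatorname{tr}h(C)-\operatorname{tr}h(C_V)$. Up to a constant independent of $V$,

$$\phi(V)=\tfrac14\Delta_V(x^2)+\tfrac14\Delta_V(x|x|).\tag{7}$$

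Take $g_1(x)=x$ and $g_2(x)=x^2$. We have

$$\Delta_V(x)=\operatorname{tr}(V^TCV),\qquad \Delta_V(x^2)=2\operatorname{tr}(V^TC^2V)-\|V^TCV\|_F^2 .$$

These two quantities change by at most $r\tau$ and $4r\tau$ when $V$ is replaced by $U$. If $C\succeq0$, the two terms in (7) are equal, and $\tau=\varepsilon/(2r)$ suffices.

In the general case, let $\nu=2^{-J}$ be the largest power of two not exceeding $\varepsilon/(18r)$, and put $\tau=\nu^{10}$. Let $L$ be the least positive integer with $(L+3)2^{-L}\le\tau$. Put

$$w_j(x)=\frac{2^j}{x-\mathrm i2^j}\qquad(|j|\le J),$$

so that $|w_j|\le1$. Add to $g_1,g_2$ the real and imaginary parts of $w_j^l$ for $|j|\le J$ and $1\le l\le L+2$. This gives $O(\log^2(r/\varepsilon))$ functions.

We use the representation

$$x|x|=\frac2\pi\int_0^\infty h_y(x)\,dy,\qquad h_y(x)=\frac{x^3}{x^2+y^2}=x-y^2\operatorname{Re}\frac1{x-\mathrm iy}.$$

On $[-1,1]$, the function $h_y$ is increasing and bounded in modulus by $1/(1+y^2)$. Cauchy interlacing then gives $|\Delta_V(h_y)|\le r/(1+y^2)$, and likewise for $U$. Hence

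$$\int_{(0,\nu)\cup(1/\nu,\infty)}|\Delta_V(h_y)-\Delta_U(h_y)|\,dy\le4r\nu.\tag{8}$$

Now let $\nu\le y\le1/\nu$, and put $M_p(V)=V^T(C-\mathrm iyI)^{-p}V$ for $p=1,2$. For nonreal $z$, the Schur complement formula gives

$$\det(C_V-zI)=\det(C-zI)\,\det\big(V^T(C-zI)^{-1}V\big).$$

Taking the logarithmic derivative at $z=\mathrm iy$, we obtain

$$\Delta_V(h_y)=\Delta_V(x)-y^2\operatorname{Re}\operatorname{tr}\big(M_1(V)^{-1}M_2(V)\big).\tag{9}$$

Here $\operatorname{Im}M_1(V)\succeq\frac y{1+y^2}I\succeq\frac\nu2I$, so $\|M_1(V)^{-1}\|_2\le2/\nu$. Also $\|M_2(V)\|_2\le\nu^{-2}$. The same bounds hold for $U$.

Choose $j$ with $2^{j-1}<y\le2^j$, and put $\theta=1-2^{-j}y\in[0,\frac12)$. Then $|j|\le J$ and

$$(x-\mathrm iy)^{-p}=2^{-jp}\sum_{l\ge0}\binom{l+p-1}{l}(-\mathrm i\theta)^l\,w_j(x)^{l+p}.$$

We have $\sum_{l\ge0}(l+1)2^{-l}=4$ and $\sum_{l>L}(l+1)2^{-l}=(L+3)2^{-L}\le\tau$. Using the hypothesis for $l\le L$ and $|w_j|\le1$ for $l>L$, we get

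$$\|M_p(V)-M_p(U)\|_2\le\nu^{-2}(8\tau+2\tau)=10\nu^8\qquad(p=1,2).$$

Inserting this into (9) gives

$$|\Delta_V(h_y)-\Delta_U(h_y)|\le r\tau+r\nu^{-2}(4\nu^{-4}+2\nu^{-1})\,10\nu^8\le61r\nu^2 .$$

The integral of this bound over $[\nu,1/\nu]$ is at most $61r\nu$. Together with (7) and (8), it follows that

$$|\phi(V)-\phi(U)|\le\tfrac14(4r\tau+65r\nu)\le18r\nu\le\varepsilon.\qquad\square$$

**Algorithm 2 (Starting point).**

*Step 0.* Take $\varepsilon\in(0,\frac12]$. Put $\widehat C=C/\|C\|_2$, or $\widehat C=0$ if $C=0$. Record the candidate $(0,C_+)$. Perform Steps 1–3 for every $r$ with $1\le r\le n$ and $r(r+1)/2\le m$.

*Step 1.* Take $g_j$ and $\tau$ from Lemma 4.4 for $\widehat C$, $r$ and $\varepsilon/2$. For $V,Y\in\mathbb R^{n\times r}$, let $\tilde q(V,Y)\in\mathbb R^K$ list all entries of

$$[V\ Y]^T[V\ Y],\qquad V^Tg_j(\widehat C)V\quad(j=1,\dots,d),\qquad a^{-1}\mathcal A^*(YY^T).$$

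*Step 2.* Put
$$\zeta=\min\Big\{\frac{\sqrt\tau}2,\ \frac{\varepsilon}{21\sqrt r}\Big\},\qquad\eta=\frac{\zeta^2}{8(r+1)\sqrt K}.$$
Apply Algorithm 1 to $q=\tilde q/\sqrt K$, and multiply its output vectors by $\sqrt{r+1}$.

*Step 3.* For each resulting pair $(V',Y')$ with $\operatorname{rank}V'=r$, put $U=V'(V'^TV')^{-1/2}$. Record a solution of $\mathrm{CP}(U)$ as a candidate.

*Step 4.* Return a candidate $\widehat X$ with the least value of $f$.

**Theorem 4.2.** *Under* (S), *the output of Algorithm 2 satisfies $\widehat X\in\mathcal F$ and*

$$f(\widehat X)\le f^*+\varepsilon s^2 .$$

*The algorithm solves at most $M$ semidefinite least squares problems, each in at most $m$ unknowns, and takes at most $Mn^3$ further operations in expectation. Here*

$$M=\min\{(m/\varepsilon)^{O(m^2\lambda^2)},\ (mn/\varepsilon)^{O(m\lambda)}\},$$

*with $\lambda=1$ if $C\succeq0$ and $\lambda=\log_2^2(m/\varepsilon)$ otherwise.*

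**Proof.** Each entry of $\tilde q$ is a quadratic form bounded in modulus by $\|V\|_F^2+\|Y\|_F^2$. So Theorem 4.1 applies to $q$, with $N=2nr$, $K=O(m\lambda)$ and $1/\eta\le(m/\varepsilon)^{O(1)}$. Setting up $\mathrm{CP}(U)$ and solving its $Z$-part takes $O(mn^3)$ operations. This proves the counts. All candidates are feasible.

Let $(\Omega^*,Z^*)$ be the solution from Lemma 2.1, with $r=\operatorname{rank}\Omega^*$. If $r=0$, the candidate $(0,C_+)$ is optimal. Otherwise write

$$\Omega^*=\omega YY^T,\qquad \omega=\operatorname{tr}\Omega^*,\qquad Y=VS,$$

where $V$ has $r$ orthonormal columns and $S$ is diagonal with $\|S\|_F=1$. Since $Z^*V=0$, we have $\frac12\|Z^*-C\|_F^2\ge\phi(V)$.

As $\|V\|_F^2+\|Y\|_F^2=r+1$, Step 2 produces a pair with

$$\|\tilde q(V',Y')-\tilde q(V,Y)\|\le\zeta^2.\tag{10}$$

In particular $\|V'^TV'-I\|_2\le\zeta^2$. Thus $V'$ has rank $r$ and $\|U-V'\|_2\le\zeta^2$. Together with (10), this gives

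$$\|U^Tg_j(\widehat C)U-V^Tg_j(\widehat C)V\|_2\le4\zeta^2\le\tau .$$

By Lemma 4.4 and homogeneity in $C$,

$$\phi(U)\le\phi(V)+\tfrac12\varepsilon s^2.\tag{11}$$

Next let $J=[-S\ \ I]^T$, so that $[V\ Y]J=0$ and $\|J\|_F^2=r+1$. The Gram matrix part of (10) gives

$$\|Y'-V'S\|_F^2=\|[V'\ Y']J\|_F^2\le(r+1)\zeta^2 .$$

Hence $\|US-Y'\|_F\le\zeta^2+\sqrt{r+1}\,\zeta\le2\sqrt r\,\zeta\le1$. Since $\|US\|_F=1$, we obtain

$$\|US^2U^T-Y'Y'^T\|_*\le6\sqrt r\,\zeta.$$

Put $\Omega'=\omega US^2U^T$. By the last block of (10) and the bound $a\omega\le s$,

$$\|\mathcal A^*(\Omega'-\Omega^*)\|\le a\omega(6\sqrt r\,\zeta+\zeta^2)\le7\sqrt r\,\zeta s\le\varepsilon s/3 .$$

As $\|\mathcal A^*\Omega^*+c^0\|\le s$, replacing $\Omega^*$ by $\Omega'$ increases the first term of $f$ by at most $(\varepsilon/3+\varepsilon^2/18)s^2\le\frac12\varepsilon s^2$. With (11), the value of $\mathrm{CP}(U)$ is at most $f^*+\varepsilon s^2$. □

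The guarantee holds whenever the algorithm stops, regardless of the random choices. The algorithm does not need to know $\bar x$.

## 5. The Sequential Convex Program Approach without Surjectivity

Put $\mathcal LX=(\mathcal A^*\Omega,Z)$. We state the iteration with an acceptance rule that covers both exact and inexact solution of the subproblems.

**Algorithm 3 (Sequential convex programs).**

*Step 0.* Take $\rho>0$, $\theta\in(0,1]$ and $X^1\in\mathcal F_0$. Put $k=1$.

*Step 1.* Choose any $T^k\in\mathcal T(X^k)$, and let
$$\operatorname{gap}_k=f_\rho(X^k)-\min_{X\in\mathcal F_0}E(X,T^k).$$

*Step 2.* Find $X^{k+1}\in\mathcal F_0$ such that

$$f_\rho(X^k)-f_\rho(X^{k+1})\ge\theta\max\big\{\operatorname{gap}_k,\ \tfrac12\|\mathcal L(X^{k+1}-X^k)\|^2\big\}.\tag{12}$$

*Step 3.* Increase $k$ by one and return to Step 1.

Any minimizer $X^{k+1}$ of $E(\cdot,T^k)$ over $\mathcal F_0$ satisfies (12) with $\theta=1$. Indeed, $f_\rho(X^{k+1})\le E(X^{k+1},T^k)$, and $E(\cdot,T^k)$ is a convex quadratic with Hessian $\mathcal L^*\mathcal L$.

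**Remark 5.1.** The inexact line search method of Wu *et al.* (2016, Algorithm 1) is a special case under the hypotheses of their Theorem 4.2. In their notation, put $p_k=-\langle\nabla_XE(X^k,T^k),D^k\rangle$. Their Theorem 4.1 and inequality (43) give

$$f_\rho(X^k)-f_\rho(X^{k+1})\ge\sigma\delta(1-\sigma)p_k,\qquad p_k\ge\bar\varepsilon\|D^k\|^2 .$$

Their subproblem is $2\bar\varepsilon$-strongly convex, and its residual at $X^k+D^k$ is at most $\bar\varepsilon\|D^k\|$. Hence $\operatorname{gap}_k\le p_k+\frac14\bar\varepsilon\|D^k\|^2\le\frac54p_k$. Also $\|\mathcal L(X^{k+1}-X^k)\|^2\le\|\mathcal L\|^2p_k/\bar\varepsilon$. So (12) holds with a fixed $\theta>0$.

We can now prove the main theorem.

**Theorem 5.1.** *Assume* (S). *Let $\{X^k\}$ be generated by Algorithm 3, and put $c^k=-\mathcal A^*\Omega^k$ and $B^k=Z^k+\mathcal Ax^0$ for $k\ge1$.*

(a) *For every starting point and every $\rho>0$, the sequence $\{X^k\}$ is bounded, its accumulation points are stationary for $(\mathrm P_\rho)$, and*

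$$\sum_{k\ge1}\big(\|c^{k+1}-c^k\|+\|B^{k+1}-B^k\|_F\big)<\infty .$$

*In particular, $(c^k,B^k)$ converges. If $\mathcal A$ is onto, then $X^k$ converges as well.*

(b) *Let $X^1=\widehat X$ be the output of Algorithm 2 for $\varepsilon\in(0,\frac12]$, and let $\rho\ge\rho_\varepsilon$. Then every accumulation point $\bar X$ and its associated feasible point $\bar X^\circ$ satisfy*

$$f_\rho(\bar X)\le\min_{\mathcal F_0}f_\rho+2\varepsilon s^2,\qquad f(\bar X^\circ)\le f^*+2\varepsilon s^2 .$$

(c) *Let $\rho_j\to\infty$, and let $\bar X_j$ be an accumulation point of Algorithm 3 with parameter $\rho_j$, started at $\widehat X$. Then $\{\bar X_j\}$ is bounded. Each of its accumulation points is feasible and W-stationary for* (P), *with value at most $f^*+\varepsilon s^2$. If $\varepsilon s^2<\Gamma$, where $\Gamma>0$ is the constant of Lemma 2.2, then each of them is a global solution of* (P).

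**Proof.** (a) By (12), the nonnegative numbers $f_\rho(X^k)$ decrease to a limit $\bar f$. Since $f\le f_\rho$ on $\mathcal F_0$, the iterates are bounded. Put

$$e_k=f_\rho(X^k)-\bar f,\qquad d_k=e_k-e_{k+1}.$$

Then $\operatorname{gap}_k\le d_k/\theta\to0$.

Let a subsequence of $\{X^k\}$ converge to $\bar X$. Along a further subsequence, $T^k\to\bar T\in\mathcal T(\bar X)$. For every $X\in\mathcal F_0$,

$$E(X^k,T^k)\le E(X,T^k)+\operatorname{gap}_k.$$

Passing to the limit shows that $\bar X$ is stationary.

The decrease in (12) does not control $\Omega^{k+1}-\Omega^k$. For the finite length, we therefore use the auxiliary points

$$\widetilde X^k=\operatorname*{argmin}_{X\in\mathcal F_0}\ E(X,T^k)+\tfrac12\|X-X^k\|^2 ,$$

which the algorithm never computes. They satisfy

$$\tfrac12\|\widetilde X^k-X^k\|^2\le\operatorname{gap}_k,\qquad e_k-\operatorname{gap}_k\le E(\widetilde X^k,T^k)-\bar f\le e_k.\tag{13}$$

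Let $\psi$ be the sum of $E$ and the indicator function of $\mathcal F_0\times\mathcal T$. Write $W^k=\Omega^k-Z^k$ and $\widetilde W^k=\widetilde\Omega^k-\widetilde Z^k$. The matrix $T^k$ maximizes $\langle T,W^k\rangle$ over $\mathcal T$, so $\rho W^k$ is normal to $\mathcal T$ at $T^k$. Combining this with the optimality of $\widetilde X^k$, we get

$$\big(X^k-\widetilde X^k,\ \rho(W^k-\widetilde W^k)\big)\in\partial\psi(\widetilde X^k,T^k).$$

By (13), this subgradient has norm at most $(1+\sqrt2\rho)\sqrt{2\operatorname{gap}_k}$.

Apply Lemma 2.3 with $\bar\psi=\bar f$ on a compact set containing all $(\widetilde X^k,T^k)$. For large $k$, either $\operatorname{gap}_k\ge e_k/2$, or (13) gives

$$(e_k/2)^\vartheta\le\kappa(1+\sqrt2\rho)\sqrt{2\operatorname{gap}_k}.$$

Since $2\vartheta\ge1$ and $e_k\to0$, both cases imply $\sqrt{d_k}\ge\kappa'e_k^\vartheta$ for all large $k$, with a constant $\kappa'>0$. If $e_k>0$, concavity of $t^{1-\vartheta}$ yields

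$$\sqrt{d_k}\le\frac{e_k-e_{k+1}}{\kappa'e_k^\vartheta}\le\frac{e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}}{\kappa'(1-\vartheta)} .$$

If $e_k=0$, then $d_k=0$. Thus $\sum_k\sqrt{d_k}<\infty$, and (12) gives $\sum_k\|\mathcal L(X^{k+1}-X^k)\|<\infty$. This is the asserted summability. If $\mathcal A$ is onto, then $\mathcal L$ is injective and $X^k$ converges.

(b) By monotonicity and Theorem 4.2, for every $\rho>0$,

$$f(\bar X)\le f_\rho(\bar X)\le f_\rho(\widehat X)=f(\widehat X)\le f^*+\varepsilon s^2.\tag{14}$$

The point $\bar X$ is stationary by (a). Both inequalities now follow from Theorem 3.1(b).

(c) Combine (a), (14), Theorem 3.1(c) and the definition of $\Gamma$. □

Łojasiewicz arguments for DC algorithms are due to Le Thi *et al.* (2018), among others. A potential that includes the subgradient variable was used by Liu *et al.* (2019). In the proof above, the auxiliary points replace the strong convexity used in those analyses.

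## 6. A Lower Bound on the Dependence on the Number of Variables

We use the following result of Marx (2010); see also Karthik *et al.* (2024). Under the Exponential Time Hypothesis, there is no computable function $F$ such that satisfiability of binary constraint systems with $k$ constraints over a domain of size $p$ can be decided in time $F(k)p^{o(k/\log k)}$.

**Theorem 6.1.** *Assume the Exponential Time Hypothesis, and let $F$ be computable. No deterministic algorithm, given rational data with $C\succeq0$, a vector $\bar x$ as in* (S) *and $\varepsilon$, estimates $f^*$ within $\varepsilon s^2$ in time $F(m)(n/\varepsilon)^{o(m/\log m)}$ times a polynomial in the input length.*

**Proof.** Take a constraint system with domain $\{1/p,2/p,\dots,1\}$ in which every variable occurs in some constraint. A constraint $e$ involves two variables $i_1,i_2$ and has a set $R_e$ of allowed pairs $b=(b_1,b_2)$.

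Let $v$ be a vector with a coordinate $v_0$, a coordinate $z_i$ for each variable, and a coordinate $u_{e,b}$ for each $e$ and $b\in R_e$. Impose $v_0^2=1$ and, for each $e$ and $l=1,2$,

$$\sum_bu_{e,b}^2=1,\qquad \sum_bb_lu_{e,b}^2-v_0z_{i_l}=0,\qquad z_{i_l}^2-\sum_bb_l^2u_{e,b}^2=0.\tag{15}$$

These $m=5k+1$ equations have the form $\mathcal A^*(vv^T)+c^0=0$, with $n\le1+2k+kp^2$ and $\|A_i\|_2\le1$. Put $x^0=0$ and $B^0=C=\tau I$, where $\tau=1/(100p^2)$.

Give weight 1 to the form $v_0^2$, and weights $3,0,1$ to the three types of forms in (15). The weighted sum is at least $\|v\|^2$. So (S) holds with $\|\bar x\|^2=1+11k$, and

$$s^2\le m(1+11k)(k+1)\le m^3.$$

If the system is satisfiable, the equations have a solution $v$. The pair $\Omega=vv^T$, $Z=\tau(I-vv^T/\|v\|^2)$ then shows that $f^*\le\tau^2/2$.

Conversely, suppose that some $v$ satisfies every equation within $\tau$. After replacing $v$ by $-v$ if necessary, $|v_0-1|\le\tau$. Also $z_i^2\le1+2\tau\le\frac32$. Expanding the square and using (15), we get, for $z=z_{i_l}$,

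$$\sum_b(b_l-z)^2u_{e,b}^2\le2z^2(1-v_0)+\tau(1+|z|)^2\le8\tau .$$

Since $\sum_bu_{e,b}^2\ge\frac34$, some $b\in R_e$ has

$$(b_1-z_{i_1})^2+(b_2-z_{i_2})^2\le22\tau<\frac1{4p^2}.$$

Rounding each $z_i$ to the nearest domain value therefore satisfies all constraints.

Now assume that the system is unsatisfiable. Every feasible pair has $\frac12\|Z-\tau I\|_F^2\ge\frac12\tau^2\operatorname{rank}\Omega$. If $\operatorname{rank}\Omega=1$, the first term of $f$ exceeds $\tau^2/2$ by the preceding argument. If $\Omega=0$, it equals $(k+1)/2$. In all cases $f\ge\tau^2$.

An estimate of $f^*$ with $\varepsilon=\tau^2/(5m^3)$ thus decides satisfiability. Since $n/\varepsilon=O(k^4p^6)$, the stated running time would contradict the result of Marx. □

## 7. Conclusions

Under the Slater-type assumption (S), the adjusted data generated by the sequential convex program approach converge without surjectivity of $\mathcal A$. A finite family of convex programs, whose size is bounded in terms of $m$ and $\varepsilon$ alone, supplies a starting point within $\varepsilon s^2$ of the global optimal value. For fixed $m$ and $\varepsilon$, the expected cost in real arithmetic is cubic in $n$.

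The guarantee is additive, and the bounds grow rapidly with $m$, so we make no claim of practical efficiency. Two questions remain open. The first is whether the exponent $m^2$ in Theorem 4.2 can be lowered to $m$ while the cost stays cubic in $n$. The second is whether the dependence on $1/\varepsilon$ can be made polynomial when $C$ is indefinite.

## References

Agrachev, AA (1990). Topology of quadratic maps and Hessians of smooth maps. *Journal of Soviet Mathematics*, 49, 990–1013.

Barvinok, AI (1993). Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry*, 10, 1–13.

Barvinok, AI (1995). Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry*, 13, 189–202.

Bellissard, JV, PD Hislop and G Stolz (2007). Correlation estimates in the Anderson model. *Journal of Statistical Physics*, 129, 649–662.

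Bhojanapalli, S, N Boumal, P Jain and P Netrapalli (2018). Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. In *Proceedings of the 31st Conference on Learning Theory*.

Bienstock, D (2016). A note on polynomial solvability of the CDT problem. *SIAM Journal on Optimization*, 26, 488–498.

Bochnak, J, M Coste and MF Roy (1998). *Real Algebraic Geometry*. Berlin: Springer.

Bolte, J, A Daniilidis and A Lewis (2007). The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 17, 1205–1223.

Ding, C (2026). A note on approximate projection onto the semidefinite complementarity set. arXiv:2611.29199.

Ding, C, DF Sun and JJ Ye (2014). First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. *Mathematical Programming*, 147, 539–579.

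Graf, GM and A Vaghi (2007). A remark on the estimate of a determinant by Minami. *Letters in Mathematical Physics*, 79, 17–22.

Grigoriev, D and DV Pasechnik (2005). Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Computational Complexity*, 14, 20–52.

Hou, W, Y Peng and C Ding (2026). An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications. arXiv:2611.14885.

Iyengar, G and W Kang (2005). Inverse conic programming with applications. *Operations Research Letters*, 33, 319–330.

Karthik, CS, D Marx, M Pilipczuk and U Souza (2024). Conditional lower bounds for sparse parameterized 2-CSP: A streamlined proof. In *Symposium on Simplicity in Algorithms*. SIAM.

Le Thi, HA, VN Huynh and T Pham Dinh (2018). Convergence analysis of difference-of-convex algorithm with subanalytic data. *Journal of Optimization Theory and Applications*, 179, 103–126.

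Liu, T, TK Pong and A Takeda (2019). A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. *Computational Optimization and Applications*, 73, 69–100.

Martínez, JM (1994). Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM Journal on Optimization*, 4, 159–176.

Marx, D (2010). Can you beat treewidth? *Theory of Computing*, 6, 85–112.

Newman, DJ (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 11–14.

Pataki, G (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23, 339–358.

Santos, DO, CM Costa, EHM Krulikovski and M Geremia (2026). Augmented Lagrangian methods for nonlinear semidefinite programming with complementarity constraints. arXiv:2606.08424.

Sirković, P and D Kressner (2016). Subspace acceleration for large-scale parameter-dependent Hermitian eigenproblems. *SIAM Journal on Matrix Analysis and Applications*, 37, 695–718.

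Wu, J, Y Zhang, L Zhang and Y Lu (2016). A sequential convex program approach to an inverse linear semidefinite programming problem. *Asia-Pacific Journal of Operational Research*, 33(4), 1650025.
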